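\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KL}{\mathfrak{D}_{\mathrm{KL}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Convergence of proximal optimal transport flows]{Convergence of Proximal Optimal Transport Flows for Arbitrary Targets}
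\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which probability distributions can be learned by descending the proximal optimal transport divergence, the infimal convolution of a transport cost with $\eps$ times the Kullback--Leibler divergence. The results cover the iteration of the transport proximal operator for continuous quasi-metric costs, which includes the JKO scheme with a fixed step. For the quadratic cost they also cover the Wasserstein gradient flow of the divergence and its Euler scheme. With no assumption on the target, every trajectory of finite divergence converges weakly. The limit is always the target if and only if any two points of its support are joined, within the support, by chains of arbitrarily small total cost. On a compact state space we also identify the speed. In time $t$ the divergence contracts by a fixed factor up to an additive error. In the worst case this error is $t$ times the defect in Talagrand's transport inequality with constant $\eps t$, up to factors in size and time that do not depend on the target. Exponential contraction is therefore equivalent to Talagrand's inequality, and each polynomial rate is equivalent to a transport--entropy inequality with an explicit exponent. Finally, we bound the error of the generative particle algorithm on a compact convex set, for the quadratic cost and with many more particles than data points.
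\end{abstract}

\maketitle

\section{Introduction}

Many sampling and generative algorithms move a source distribution $P$ toward a target $Q$ by descending a measure of discrepancy. For the Kullback--Leibler (KL) divergence the resulting dynamics is the Fokker--Planck equation, whose speed is governed by logarithmic Sobolev and Poincar\'e inequalities. That theory is designed for targets with a regular density. Data distributions may instead be atomic, or live on a manifold or a fractal, or consist of pieces that barely touch.

To compare such distributions, Baptista, Birmpa, Katsoulakis, Rey-Bellet and Zhang \cite{BBKRZ} introduced the \emph{proximal optimal transport (OT) divergence}. With the KL divergence and a transport cost $T_c$ it reads
\begin{equation}\label{eq:def}
\mathfrak{D}^c_\eps(P\|Q)=\inf_{R}\bigl\{T_c(P,R)+\eps\,\KL(R\|Q)\bigr\}.
\end{equation}
They show that the minimizer $R$ defines a transport proximal operator, derive the gradient flow of \eqref{eq:def} at a formal level, and turn it into a particle algorithm. They do not address whether these dynamics reach $Q$, or how long this takes.

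In this paper we answer the first question for every target, and the second for every target on a compact space. The speed is described by a single static quantity, the \emph{defect in Talagrand's inequality},
\begin{equation}\label{eq:defect}
\Delta_Q(s)=\sup_{R}\bigl\{T_c(R,Q)-s\,\KL(R\|Q)\bigr\},\qquad s>0.
\end{equation}
Our main estimate says that, on a compact space and for all integers $t\ge C$,
\begin{equation}\label{eq:law-intro}
\frac tC\,\Delta_Q(C\eps t)\;\le\;\sup\Bigl\{\mathfrak{D}^c_\eps(P_t\|Q)-\varrho\,\mathfrak{D}^c_\eps(P_0\|Q)\Bigr\}\;\le\; t\,\Delta_Q\Bigl(\frac{\eps t}{C}\Bigr).
\end{equation}
The supremum runs over trajectories $(P_t)$. The constants $C$ and $\varrho<1$ are explicit and depend on the cost and on $\eps$, but not on $Q$.

\subsection{Which targets can a proximal flow learn?}
Throughout, the cost is a continuous quasi-metric (Assumption \textbf{A-c} below), such as $|x-y|^p/p$ with $p\ge1$. A trajectory is a sequence of iterates of the transport proximal operator or, for $p=2$, a solution of the gradient flow or of its Euler scheme. We summarize the results.
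\medskip
\begin{itemize}
\item \textbf{Every trajectory converges:} For any target and any source with finite divergence, $P_t$ has a weak limit. The limit is a reweighting of $Q$, and we describe all possible limits (Theorem~\ref{thm:limit}).
\medskip
\item \textbf{Only the support matters:} All trajectories converge to $Q$ exactly when any two points of its support can be joined by chains in the support of arbitrarily small total cost. For the quadratic cost this holds, for example, for \emph{every} measure whose support is a connected smooth submanifold, even a purely atomic one.
\medskip
\item \textbf{Rates are equivalent to transport inequalities:} On a compact space, \eqref{eq:law-intro} shows that exponential contraction is equivalent to Talagrand's inequality. For $\frac12<\theta<1$, the worst-case error is $O(t^{-(2\theta-1)/(1-\theta)})$ if and only if $T_c(\cdot,Q)\le C\,\KL(\cdot\|Q)^\theta$ for some $C$ (Theorem~\ref{thm:law} and Corollary~\ref{cor:dictionary}).
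\medskip
\item \textbf{A threshold at H\"older exponent one half:} For the quadratic cost, a bounded target produced from a Gaussian by an $\alpha$-H\"older generator is learned at rate $t^{-(2\alpha-1)/(1-\alpha)}$ when $\frac12<\alpha<1$. This rate is sharp, and convergence can fail when $\alpha\le\frac12$ (Example~\ref{ex:holder}).
\medskip
\item \textbf{A provable gain over the KL flow:} For the density proportional to $|y|^k$ on $[-1,1]$ with $k>1$, Langevin dynamics never moves mass across the origin. The quadratic proximal flow converges, with worst-case error of exact order $t^{-4/(k-1)}$ (Example~\ref{ex:zero}).
\medskip
\item \textbf{Computational aspects:} Take the quadratic cost on a compact convex set and a target satisfying Talagrand's inequality. With $N$ samples and $m$ particles, the particle algorithm reaches squared Wasserstein error of the order of the sampling error plus $N/m$. It needs logarithmically many steps and works from any initial configuration (Theorem~\ref{thm:particles}).
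\end{itemize}
\medskip

Three limitations should be noted. We do not prove that solutions of the gradient flow are unique; our theorems hold for every solution. The $2$-Wasserstein gradient flows of \eqref{eq:def} for non-quadratic costs, such as the Lipschitz-regularized flows of \cite{GPA}, are not covered. Finally, the constants in \eqref{eq:law-intro} grow exponentially in $\max c/\eps$; see Remark~\ref{rem:constants}, and Section~\ref{sec:dimfree} for two settings where this is avoided.

\subsection{Related work}
For the quadratic cost, iterating the transport proximal operator is the scheme of Jordan, Kinderlehrer and Otto (JKO) \cite{JKO}. Its interpretation as gradient descent on \eqref{eq:def} is developed in \cite{CBK}. The long-time convergence results for this scheme that we know of assume convexity along generalized geodesics \cite{AGS,SKL,CLTX} or a logarithmic Sobolev inequality \cite{Dual}. Particle flows of the Moreau envelope of the entropy were introduced in \cite{LMSS} to discretize diffusion equations. Gradient descent on point clouds for the pure transport cost is analyzed in \cite{MSS}, for well-separated initial points.

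The inequality $\Delta_Q(s)=0$ is Talagrand's \cite{Tal}, and its dual form is due to Bobkov and G\"otze \cite{BG}. Versions with an additive defect appear, for instance, in \cite{Austin}. Otto and Villani \cite{OV} derived Talagrand's inequality from the logarithmic Sobolev inequality by bounding the length of a gradient flow. The converse implication is false \cite{CG}. For displacement convex functionals, equivalences between growth conditions and gradient inequalities are proved in \cite{BB}.

The closest earlier work is that of Gozlan, Roberto and Samson \cite{GRS,GRS2}. They characterize Talagrand's inequality by a logarithmic Sobolev inequality restricted to semiconvex functions. When the defect vanishes, the inequalities behind our upper bounds are in essence theirs, and Theorem~\ref{thm:unbounded} is a dynamical reading of \cite{GRS} and \cite{OV}. The new points here are the treatment of targets that satisfy no such inequality, the scaling $t\Delta_Q(\eps t)$, the matching lower bound, and the convergence of all trajectories. The estimate \eqref{eq:law-intro} plays the role that the weak Poincar\'e inequalities of R\"ockner and Wang \cite{RW} play for linear Markov semigroups. The obstruction to convergence on a connected support is the phenomenon discovered by Whitney \cite{Whitney}: a function need not be constant on a connected set of its critical points.

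\subsection{Organization}
Section~\ref{sec:paths} introduces descent paths, a notion that contains all three dynamics. Section~\ref{sec:limit} describes their limits and Section~\ref{sec:rates} their speed. Section~\ref{sec:algo} treats the particle algorithm. The proofs are collected in Appendices~\ref{app:paths}--\ref{app:further}, and the examples are computed in Appendix~\ref{app:examples}.
\medskip

\paragraph*{\textbf{Notation}}
The state space $X$ is Polish, and $\cP(X)$ carries the weak topology. We write $\cP_2(\R^d)$ for the measures with finite second moment, $T_c$ for the optimal transport cost, and $\osc u=\sup u-\inf u$. The target $Q\in\cP(X)$ and the parameter $\eps>0$ are fixed, and $S$ is the support of $Q$. We abbreviate
\[
H(R)=\KL(R\|Q),\qquad F(P)=\mathfrak{D}^c_\eps(P\|Q).
\]

\section{Proximal descent paths}\label{sec:paths}

We first isolate the two properties of the dynamics that our arguments use, and then check them for each dynamics.

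\subsection{Definition of descent paths}
The following assumption is in force throughout the paper.
\medskip

\noindent\textbf{Assumption A-c}: The cost $c:X\times X\to[0,\infty)$ is continuous and symmetric, and $c(x_k,x)\to0$ if and only if $x_k\to x$. For some $A\ge1$,
\begin{equation}\label{eq:triangle}
c(x,z)\le A\bigl(c(x,y)+c(y,z)\bigr)\qquad\text{for all }x,y,z\in X.
\end{equation}

\noindent For $c(x,y)=|x-y|^p/p$ with $p\ge1$ one can take $A=2^{p-1}$. By gluing couplings, $T_c$ also satisfies \eqref{eq:triangle}.

When $F(P)<\infty$, the infimum in \eqref{eq:def} is attained at a unique measure \cite[Theorem 2.4]{BBKRZ}. We denote it by $J(P)$, so that $J$ is the transport proximal operator. We call the transport part of the divergence the \emph{dissipation}:
\begin{equation}
I(P)=T_c(P,J(P)),\qquad F(P)=I(P)+\eps H(J(P)).
\end{equation}

\begin{definition}[\bf Descent path]
Let $\TT=[0,\infty)$, or $\TT=h\N$ with $1/h$ a positive integer. In the second case set $P_r=P_{h\lfloor r/h\rfloor}$ for all $r\ge0$. A family $(P_t)_{t\in\TT}$ with $F(P_t)$ finite and $I(P_t)$ measurable in $t$ is a \emph{descent path} if, for all $s\le t$ in $\TT$,
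\begin{align}
F(P_t)+\int_s^tI(P_r)\,dr&\le F(P_s),\label{eq:energy}\\
T_c(P_s,P_t)&\le\int_s^tI(P_r)\,dr\qquad\text{whenever }t-s\le1.\label{eq:speed}
\end{align}
\end{definition}

\subsection{Proximal iterations, Euler schemes and gradient flows}
Let $X\subset\R^d$ be closed and convex and let $c(x,y)=\frac12|x-y|^2$. Suppose that $P_t$ is absolutely continuous, and let $\Phi_t$ be the optimal map from $P_t$ to $J(P_t)$. The gradient of the first variation of $F$ is $\mathrm{id}-\Phi_t$. The gradient flow of \cite[Section 6]{BBKRZ} is therefore
\begin{equation}\label{eq:flow}
\partial_tP_t+\operatorname{div}\bigl(P_t\,(\Phi_t-\mathrm{id})\bigr)=0.
\end{equation}
By a \emph{solution} we mean a weakly continuous curve of absolutely continuous measures in $\cP_2(\R^d)$, supported in $X$, that satisfies \eqref{eq:flow} in the sense of distributions and has $I(P_t)$ locally integrable. The Euler scheme makes sense for singular measures too:
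\begin{equation}\label{eq:euler}
P_{t+h}=\operatorname{Law}\bigl((1-h)Y+hZ\bigr),
\end{equation}
where $(Y,Z)$ is any optimal coupling of $P_t$ and $J(P_t)$.

\begin{proposition}[\bf Examples of descent paths]\label{prop:paths}
Let $F(P_0)<\infty$.
\begin{enumerate}
\item \textbf{Proximal iteration:} The sequence $P_{n+1}=J(P_n)$ is a descent path.
\item \textbf{Euler scheme:} If $X\subset\R^d$ is closed and convex, $c(x,y)=|x-y|^p/p$ with $p\ge1$, and $1/h$ is an integer, then \eqref{eq:euler} is a descent path.
\item \textbf{Gradient flow:} For the quadratic cost, every solution of \eqref{eq:flow} is a descent path. If $X$ is compact and convex and $P_0$ has a bounded density, a solution exists for all time, for every $Q\in\cP(X)$.
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app:paths}. For the cost $|x-y|^p/p$, the condition $F(P_0)<\infty$ holds as soon as $P_0$ has a finite $p$-th moment: take for $R$ the normalized restriction of $Q$ to a ball.

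\section{Long-time behavior for arbitrary targets}\label{sec:limit}

In this section nothing is assumed beyond \textbf{A-c}.

\begin{definition}[\bf Chain cost]
For $y,z\in S$ let
\[
\rho(y,z)=\inf\Bigl\{\sum_{i=1}^nc(y_{i-1},y_i):\ n\ge1,\ y_0=y,\ y_n=z,\ y_i\in S\Bigr\}.
\]
We say that $S$ is \emph{$c$-connected} if $\rho$ vanishes identically.
\end{definition}

\begin{theorem}[\bf Convergence for arbitrary targets]\label{thm:limit}
Let $Q\in\cP(X)$.
\begin{enumerate}
\item \textbf{Fixed points:} The fixed points of $J$ are exactly the probability measures $P=e^{-\psi/\eps}Q$ with $H(P)<\infty$ and
\begin{equation}\label{eq:fixed}
|\psi(y)-\psi(z)|\le\rho(y,z)\qquad\text{for all }y,z\in S.
\end{equation}
\item \textbf{Convergence:} Every descent path converges weakly to a fixed point.
\item \textbf{Learnable targets:} If $S$ is $c$-connected, every descent path converges weakly to $Q$. If it is not, $J$ has a fixed point different from $Q$.
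\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:limit}. The fixed points can form an infinite-dimensional continuum, so the decay of $F$ alone does not single out a limit. The key observation is that the functions satisfying \eqref{eq:fixed} play two roles. They parametrize the fixed points, and their expectations along a path have summable increments. These almost conserved quantities suffice to separate the fixed points.

\begin{example}[Connected supports]
Let $c(x,y)=|x-y|^p/p$ on $\R^d$.
\begin{enumerate}
\item Suppose that any two points of $S$ are joined in $S$ by an $\alpha$-H\"older curve with $\alpha p>1$. Then $S$ is $c$-connected, since $n$ equal steps cost $O(n^{1-\alpha p})$. For $p>1$ this includes convex sets and connected smooth submanifolds.
\item Suppose that $S$ is compact and connected and can be covered by $o(r^{-p})$ balls of radius $r$. The intersection graph of their traces on $S$ is connected, so any two points are joined by $o(r^{-p})$ steps of length $O(r)$. Hence $S$ is $c$-connected. In particular, for $p>d$ a compact support is $c$-connected if and only if it is connected.
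\end{enumerate}
\end{example}

\section{Rates of convergence and Talagrand's inequality}\label{sec:rates}

We state the two-sided estimate in Section~\ref{sec:law} and apply it in Section~\ref{sec:apps}. Section~\ref{sec:dimfree} treats product measures and unbounded supports.

\subsection{The defect determines the speed}\label{sec:law}
We now add a compactness assumption.
\medskip

\noindent\textbf{Assumption A-X}: The space $X$ is compact. We set
\begin{equation}
\bar c=\max c,\qquad M=e^{\bar c/\eps},\qquad B=A^2M^3.
\end{equation}

\noindent The defect \eqref{eq:defect} is nonnegative, nonincreasing and at most $\bar c$. We say that $Q$ satisfies \emph{Talagrand's inequality with constant $\sigma$} if $\Delta_Q(\sigma)=0$.

A class $\mathcal C$ of descent paths is called \emph{rich} if its initial measures are dense in $\cP(X)$. The proximal iterations form a rich class. On a convex body, so do the Euler schemes with a given step, and so do the solutions of \eqref{eq:flow}.

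\begin{theorem}[\bf Two-sided convergence estimate]\label{thm:law}
Assume \textbf{A-c} and \textbf{A-X}. Let $Q\in\cP(X)$ and $t\in\N$.
\begin{enumerate}
\item \textbf{Upper bound:} For every descent path and every $\lambda\ge1$,
\begin{equation}\label{eq:upper}
F(P_t)\le e^{-t/(2B\lambda)}F(P_0)+B\,\lambda\Delta_Q(\lambda\eps).
\end{equation}
\item \textbf{Lower bound:} Let $\lambda\ge128B(t+1)$ and $\Delta_Q(\lambda\eps)>0$. There is a nonempty open set $\mathcal U\subset\cP(X)$ such that every descent path starting in $\mathcal U$ satisfies
\begin{equation}\label{eq:lower}
F(P_t)\ge\max\Bigl\{\frac{F(P_0)}{16M},\ \frac{\lambda\Delta_Q(\lambda\eps)}{2^{15}B^2}\Bigr\}.
\end{equation}
\end{enumerate}
In particular, \eqref{eq:law-intro} holds with $\varrho=1/(32M)$ and $C=256B\log(32M)$, with the supremum taken over any rich class.
\end{theorem}

The proof is given in Appendix~\ref{app:law}. For now we explain, at a formal level, where the quantity $t\Delta_Q(\eps t)$ comes from. Let $R$ be close to $Q$, and start from the amplified perturbation $P_0=Q+t(R-Q)$. Since the entropy is locally quadratic, the energy available is at most about $\eps t^2H(R)$. To remove the perturbation in $t$ steps, each step must remove one copy of $R-Q$, at a transport cost of about $T_c(R,Q)$. By \eqref{eq:energy} and \eqref{eq:speed} these costs are paid out of the energy. The budget is exceeded when
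\[
t\,\bigl\{T_c(R,Q)-\eps t\,H(R)\bigr\}>0.
\]
Theorem~\ref{thm:law} says that, up to constants, this is a true obstruction and the only one.

\begin{remark}[Size of the constants]\label{rem:constants}
If $\eps\ge\bar c$, all constants can be bounded in terms of $A$ alone. For small $\eps$ the exponential dependence cannot be removed from \eqref{eq:upper}. A two-point example in Appendix~\ref{app:examples} shows that the factor in front of $\lambda\Delta_Q(\lambda\eps)$ must be at least of order $M/\log M$.
\end{remark}

\subsection{Applications of the two-sided estimate}\label{sec:apps}
By Pinsker's inequality, every target on a compact space satisfies $T_c(R,Q)\le\bar c\,\sqrt{H(R)/2}$. The next result translates improvements of this exponent $\frac12$ into rates of convergence, and conversely.

\begin{corollary}[\bf Rates and transport inequalities]\label{cor:dictionary}
Assume \textbf{A-c} and \textbf{A-X}. Let $\mathcal C$ be a rich class, and let $e(t)=\sup_{\mathcal C}F(P_t)$ for $t\in\N$.
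\begin{enumerate}
\item \textbf{Convergence:} The following are equivalent: $e(t)\to0$; $S$ is $c$-connected; $s\Delta_Q(s)\to0$ as $s\to\infty$. If they fail, there is a nonempty open set of initial measures from which no descent path converges to $Q$.
\item \textbf{Polynomial rates:} Let $\frac12<\theta<1$ and $\gamma=(2\theta-1)/(1-\theta)$. Then $e(t)=O(t^{-\gamma})$ if and only if, for some $C_0<\infty$,
\begin{equation}\label{eq:weakT}
T_c(R,Q)\le C_0\,H(R)^\theta\qquad\text{for all }R\in\cP(X).
\end{equation}
\item \textbf{Exponential rates:} There are $C_0,\kappa>0$ with $F(P_t)\le C_0e^{-\kappa t}F(P_0)$ for all paths in $\mathcal C$ and all $t\in\N$ if and only if $Q$ satisfies Talagrand's inequality.
\end{enumerate}
\end{corollary}

In the next two examples the cost is quadratic and $X$ is a closed ball containing $S$. The computations are in Appendix~\ref{app:examples}.

\begin{example}[H\"older generators]\label{ex:holder}
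Let $Q=G_\#\mu$, where $\mu$ is a standard Gaussian of any dimension and $G$ is an $\alpha$-H\"older map with values in $X$. Convergence is exponential if $\alpha=1$, and
\[
e(t)=O\bigl(t^{-(2\alpha-1)/(1-\alpha)}\bigr)\qquad\text{if }\tfrac12<\alpha<1.
\]
For the natural measure on a snowflake arc of Hausdorff dimension $1/\alpha$, this is the exact order of $e(t)$. If $\alpha\le\frac12$, that is, if the arc has dimension at least two, then $e(t)$ does not tend to zero, although the support is connected.
\end{example}

\begin{example}[A zero of the density]\label{ex:zero}
Let $Q$ have density proportional to $|y|^k$ on $[-1,1]$, with $k>1$. Then $e(t)$ is of exact order $t^{-4/(k-1)}$. The Langevin diffusion for $Q$ is, near the origin, a Bessel process of dimension $k+1>2$. It never reaches the origin, so it keeps any initial imbalance between the two halves forever.
\end{example}

\subsection{Product measures and unbounded supports}\label{sec:dimfree}
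For a product space, $\max c$ grows with the number of factors. The upper bound is not affected.

\begin{theorem}[\bf Product targets]\label{thm:product}
Let $X=\prod_{i=1}^nX_i$, $Q=\bigotimes_iQ_i$ and $c(x,y)=\sum_ic_i(x_i,y_i)$. Suppose that each $X_i$ is compact and each $c_i$ satisfies \textbf{A-c} with constant $A$. Then every descent path satisfies \eqref{eq:upper} with $\bar c$ replaced by $\max_i\max c_i$ in the definition of $B$. The measures $P_t$ need not be products.
\end{theorem}

\begin{theorem}[\bf Exponential convergence on $\R^d$]\label{thm:unbounded}
Let $X=\R^d$ and $c(x,y)=\frac12|x-y|^2$.
\begin{enumerate}
\item If $Q$ satisfies Talagrand's inequality with constant $\sigma<\eps$, every descent path satisfies
\[
F(P_t)\le\exp\Bigl(-\Bigl(\frac{\eps-\sigma}{\eps+\sigma}\Bigr)^2t\Bigr)F(P_0),\qquad t\in\TT.
\]
\item Let $C_0,\kappa>0$. Suppose that from every $P_0\in\cP_2(\R^d)$ there is a descent path with $F(P_t)\le C_0e^{-\kappa t}F(P_0)$. Then $Q$ satisfies Talagrand's inequality with constant $C_0\eps/(1-e^{-\kappa/2})^2$.
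\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:further}.

\section{Algorithmic aspects: the generative particle algorithm}\label{sec:algo}

Let $X\subset\R^d$ be compact and convex, with the quadratic cost. In practice the target is replaced by a measure $Q_N$ with $N$ atoms $y_1,\dots,y_N\in X$, typically an empirical measure. The source is replaced by $m$ particles $x_1,\dots,x_m\in X$, with empirical measure $\widehat P$.

One step of the algorithm is as follows. Compute the proximal image of $\widehat P$ relative to $Q_N$. Then compute an optimal plan $(\pi_{ij})\in\R^{m\times N}$ from the particles to this image, choosing a vertex of the transportation polytope, as the simplex method does. For each particle pick any $j(i)$ with $\pi_{i\,j(i)}>0$, and update
\begin{equation}\label{eq:particles}
x_i\ \longleftarrow\ x_i+h\,\bigl(y_{j(i)}-x_i\bigr).
\end{equation}
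This is the scheme of \cite[Section 6]{BBKRZ}, together with a rule for the particles at which the discriminator is not differentiable.

\begin{theorem}[\bf Error of the particle algorithm]\label{thm:particles}
Let $Q\in\cP(X)$ and $0<h\le1$. Let $\widehat P_n$ be the empirical measure after $n$ steps of \eqref{eq:particles}, from arbitrary initial positions in $X$. For every $\lambda\ge1$,
\begin{equation}\label{eq:particle-bound}
\mathfrak{D}^c_\eps(\widehat P_n\|Q_N)\le\bar c\,e^{-nh/(C\lambda)}+C\lambda\Bigl(\Delta_Q(\lambda\eps)+W_2^2(Q_N,Q)+\bar c\,\frac Nm\Bigr),
\end{equation}
where $C$ depends only on $\bar c/\eps$. If $Q$ satisfies Talagrand's inequality with constant $\sigma$, then
\begin{equation}\label{eq:particle-W2}
W_2^2(\widehat P_n,Q)\le C'\Bigl(\bar c\,e^{-nh/C'}+W_2^2(Q_N,Q)+\bar c\,\frac Nm\Bigr),
\end{equation}
where $C'$ depends only on $\bar c/\eps$ and $\sigma/\eps$.
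\end{theorem}

The proof is given in Appendix~\ref{app:further}. An empirical measure with at least two atoms never satisfies Talagrand's inequality, and by Theorem~\ref{thm:limit} it always has spurious fixed points. The defect, however, is stable under perturbation of the target in $W_2$, and this is what transfers the estimate from $Q$ to $Q_N$.

\appendix

\section{Proofs for descent paths in Section~\ref{sec:paths}}\label{app:paths}

We first note that, if $X$ is compact, the maps $F$, $J$ and $I$ are continuous on $\cP(X)$. Indeed, $T_c$ is uniformly continuous on the compact set $\cP(X)^2$, so $F$ is continuous. If $P_k\to P$, lower semicontinuity shows that any limit point $R$ of $J(P_k)$ satisfies $T_c(P,R)+\eps H(R)\le F(P)$. Hence $R=J(P)$, which gives the continuity of $J$ and of $I$.

\begin{proof}[Proof of Proposition~\ref{prop:paths}]
\textbf{Proximal iteration.} We have $F(J(P))\le\eps H(J(P))=F(P)-I(P)$, which gives \eqref{eq:energy}. Property \eqref{eq:speed} holds with equality.

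\medskip\noindent\textbf{Euler scheme.} Glue the couplings in \eqref{eq:euler} into a process with $Y_{t+h}=Y_t+h(Z_t-Y_t)$. Since $c(Y_{t+h},Z_t)\le(1-h)c(Y_t,Z_t)$, the competitor $J(P_t)$ gives $F(P_{t+h})\le F(P_t)-hI(P_t)$. If $t-s\le1$, then $Y_t-Y_s$ is a combination of the vectors $Z_r-Y_r$ with weights $h$ of total mass at most one. Convexity of $|\cdot|^p$ then gives \eqref{eq:speed}.

\medskip\noindent\textbf{Gradient flow.} By the superposition principle \cite[Theorem 8.2.1]{AGS}, a solution is the family of laws of a process with $\dot Y_t=\Phi_t(Y_t)-Y_t$. The curve $t\mapsto Y_t$ is locally absolutely continuous in $L^2$, and $\frac12\E|\dot Y_t|^2=I(P_t)$. Jensen's inequality gives \eqref{eq:speed}.

The triangle inequality for $W_2$ shows that $\sqrt F$ is Lipschitz in $W_2$, so $F(P_t)$ is locally absolutely continuous. Moreover,
\[
F(P_{t+\delta})\le\tfrac12\E|Y_{t+\delta}-\Phi_t(Y_t)|^2+\eps H(J(P_t)),
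\]
with equality at $\delta=0$. Differentiating at $\delta=0$ gives $\frac d{dt}F(P_t)=-2I(P_t)$ for almost every $t$, which implies \eqref{eq:energy}.

For existence, let $P^h$ be the Euler scheme with $h<1$. An optimal map $\Phi$ is monotone, so $(1-h)\,\mathrm{id}+h\Phi$ has a $(1-h)^{-1}$-Lipschitz inverse. By induction, $P^h_t$ has a density bounded by $(1-h)^{-dt/h}\|P_0\|_\infty$. Also $W_2(P^h_s,P^h_t)\le\operatorname{diam}(X)(|t-s|+h)$. Along a sequence $h\to0$, the curves therefore converge locally uniformly to a continuous curve $(P_t)$ of measures with bounded densities.

The optimal plan $\pi_t$ between $P_t$ and $J(P_t)$ is unique. Since $J$ is continuous and optimality is preserved under weak limits, the plans $\pi^h_t$ of the scheme converge to $\pi_t$. For smooth $\zeta$, Taylor's formula gives
\[
\int\zeta\,d(P^h_t-P_0)=\int_0^t\!\!\int\nabla\zeta(x)\cdot(y-x)\,d\pi^h_r(x,y)\,dr+O(h)
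\]
on bounded time intervals. Letting $h\to0$ yields \eqref{eq:flow}.
\end{proof}

The next two lemmas are the consequences of \eqref{eq:energy} and \eqref{eq:speed} used below. The first replaces a descent path by a sequence of reweightings of $Q$.

\begin{lemma}\label{lem:checkpoints}
For every descent path there are times $t_n\in\TT\cap[n,n+1]$ such that the measures $R_n=J(P_{t_n})$ satisfy
\[
\eps H(R_n)\le F(P_n),\qquad I(P_{t_n})\to0,\qquad\sup_{t\in\TT\cap[n,n+1]}T_c(P_t,R_n)\to0,
\]
and
\begin{equation}\label{eq:budget}
T_c(P_0,R_0)+\sum_{n\ge0}T_c(R_n,R_{n+1})\le4A^2F(P_0).
\end{equation}
\end{lemma}

\begin{proof}
Let $d_n=\int_n^{n+1}I(P_r)\,dr$, so that $\sum_nd_n\le F(P_0)$. Choose $t_n$ with $I(P_{t_n})\le d_n$. Then $\eps H(R_n)\le F(P_{t_n})\le F(P_n)$. For $t\in\TT\cap[n,n+1]$, \eqref{eq:triangle} and \eqref{eq:speed} give
\[
T_c(P_t,R_n)\le A\bigl(T_c(P_t,P_{t_n})+I(P_{t_n})\bigr)\le2Ad_n.
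\]
Passing through $P_{n+1}$, we get $T_c(R_n,R_{n+1})\le2A^2(d_n+d_{n+1})$. Summing proves \eqref{eq:budget}.
\end{proof}

\begin{lemma}\label{lem:gronwall}
Suppose that $F\le KI+b$ wherever $F$ is finite, with $K\ge1$ and $b\ge0$. Then every descent path satisfies $F(P_t)\le e^{-t/K}F(P_0)+b$ for $t\in\TT$.
\end{lemma}

\begin{proof}
Let $u(t)=F(P_t)-b$. In discrete time, \eqref{eq:energy} gives $u(t+h)\le(1-h/K)u(t)$. In continuous time $u$ is nonincreasing, so \eqref{eq:energy} gives $(1+\delta/K)u(t+\delta)\le u(t)$ for every $\delta>0$. Iterate, and in the second case let $\delta\to0$.
\end{proof}

\section{Proof of the convergence theorem in Section~\ref{sec:limit}}\label{app:limit}

Since the cost may be unbounded, we derive the optimality condition directly from the primal problem. We use twice the fact that an integrable function on a product space whose integral over every measurable rectangle is nonnegative is nonnegative almost everywhere.

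\begin{lemma}\label{lem:first-order}
Let $F(P)<\infty$, write $J(P)=fQ$, and let $\pi$ be an optimal plan from $P$ to $J(P)$. Then $f>0$ $Q$-almost everywhere, and for $\pi\otimes Q$-almost every $(x,y,z)$,
\begin{equation}\label{eq:first-order}
c(x,y)+\eps\log f(y)\le c(x,z)+\eps\log f(z).
\end{equation}
\end{lemma}

\begin{proof}
Take increasing compact sets $K_k$ whose union has full measure for $P$ and $Q$. Set
\[
E_k=\{(x,y)\in K_k^2:\ 1/k\le f(y)\le k\},\qquad V_k=K_k\cap\{f\le k\}.
\]
Then $\pi(E_k)\to1$ and $Q(V_k)\to1$. Let $E\subset E_k$ and $V\subset V_k$ be Borel, and let $P_E$ and $f_EQ$ be the marginals of $\pi|_E$. For $0\le\tau\le\frac12$ put
\[
\pi_\tau=\pi+\tau\bigl(P_E\otimes Q|_V-Q(V)\,\pi|_E\bigr).
\]
This is a probability measure with first marginal $P$. Its second marginal is $(f+\tau u)Q$, where $u=\pi(E)\mathbf 1_V-Q(V)f_E$. The function $u$ is bounded, has mean zero, and vanishes where $f>k$.

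The quantity $\int c\,d\pi_\tau+\eps H((f+\tau u)Q)$ is minimal at $\tau=0$. The difference quotients of $(f+\tau u)\log(f+\tau u)$ are bounded above and decrease as $\tau\downarrow0$. By monotone convergence,
\[
\int_E\int_V\bigl[c(x,z)+\eps\log f(z)-c(x,y)-\eps\log f(y)\bigr]\,dQ(z)\,d\pi(x,y)\ge0.
\]
The integrand is bounded above on $E_k\times V_k$, so the choice $E=E_k$, $V=V_k$ shows that it is integrable there. In particular $f>0$ almost everywhere. As $E$, $V$ and $k$ are arbitrary, \eqref{eq:first-order} follows.
\end{proof}

By \textbf{A-c}, if $y_k\to y$ and $c(x_k,y_k)\to0$, then $x_k\to y$. Arguing by contradiction, this gives the following uniform statement. For every compact $K$, every continuous function $w$ on $X\times K$ and every $\delta>0$, there is $r>0$ such that
\begin{equation}\label{eq:uniform}
|w(x,z)-w(y,z)|\le\delta\qquad\text{whenever }y,z\in K\text{ and }c(x,y)\le r.
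\end{equation}
Together with tightness and Markov's inequality, \eqref{eq:uniform} shows that
\begin{equation}\label{eq:same-limit}
R_k\to R\ \text{ and }\ T_c(P_k,R_k)\to0\quad\Longrightarrow\quad P_k\to R.
\end{equation}

\begin{lemma}\label{lem:limit-points}
Suppose that $I(P_k)\to0$, that $J(P_k)=f_kQ$, and that $f_k\to f$ weakly in $L^1(Q)$. Then $f=e^{-\psi/\eps}$ almost everywhere, for a function $\psi$ satisfying \eqref{eq:fixed}.
\end{lemma}

\begin{proof}
Let $\pi_k$ be optimal plans, and let $U,V$ be Borel subsets of a compact set. By \eqref{eq:first-order}, $f_k(z)/f_k(y)\ge e^{-c(x,z)/\eps}$ almost everywhere. Integrating with respect to $\pi_k\otimes Q$ over $\{y\in U,\ z\in V\}$ gives
\[
Q(U)\int_Vf_k\,dQ\ \ge\int_{X\times U}\int_Ve^{-c(x,z)/\eps}\,dQ(z)\,d\pi_k(x,y).
\]
Since $\int c\,d\pi_k\to0$, \eqref{eq:uniform} allows us to replace $x$ by $y$ on the right with an error $o(1)$. Weak convergence in $L^1(Q)$ then yields
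\[
\int_U\int_V\bigl[f(z)-f(y)e^{-c(y,z)/\eps}\bigr]\,dQ(z)\,dQ(y)\ge0.
\]
Hence the integrand is nonnegative almost everywhere. As $\int f\,dQ=1$, it follows that $f>0$ almost everywhere. By symmetry, $\psi=-\eps\log f$ satisfies $|\psi(y)-\psi(z)|\le c(y,z)$ for $Q\otimes Q$-almost every $(y,z)$.

Let $\Sigma\subset X\times\R$ be the support of $(\mathrm{id},\psi)_\#Q$. By continuity of $c$, we have $|b-b'|\le c(y,y')$ for all $(y,b),(y',b')\in\Sigma$. Thus $\Sigma$ is the graph of a version of $\psi$ defined on a dense subset of $S$. This version extends continuously to $S$, and $|\psi(y)-\psi(z)|\le c(y,z)$ on all of $S\times S$. Summing along chains gives \eqref{eq:fixed}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\textbf{Fixed points.} A fixed point has finite entropy, and it has the stated form by Lemma~\ref{lem:limit-points} applied to a constant sequence.

Conversely, let $P=e^{-\psi/\eps}Q$ satisfy \eqref{eq:fixed} and $H(P)<\infty$. Then $\psi\in L^1(P)$ and $\eps H(P)=-\int\psi\,dP$. Let $R$ be a competitor in \eqref{eq:def} with a finite value. Both measures are carried by $S$, and $\rho\le c$. So $\psi\in L^1(R)$ and $T_c(P,R)\ge\int\psi\,d(R-P)$. Since $\eps H(R)=\eps\KL(R\|P)-\int\psi\,dR$, we obtain
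\[
T_c(P,R)+\eps H(R)\ge\eps\KL(R\|P)+\eps H(P).
\]
Therefore $J(P)=P$.

\medskip\noindent\textbf{Convergence.} Let $R_n=f_nQ$ be given by Lemma~\ref{lem:checkpoints}. The entropies are bounded, so $(f_n)$ is uniformly integrable. By the Dunford--Pettis theorem it is relatively weakly sequentially compact in $L^1(Q)$. Each limit point has finite entropy by lower semicontinuity, and is a fixed point by Lemma~\ref{lem:limit-points} and part (1).

Let $e^{-\psi_1/\eps}$ and $e^{-\psi_2/\eps}$ be two limit points, and put $\chi=\arctan(\psi_1-\psi_2)$. This function is bounded and satisfies $|\chi(y)-\chi(z)|\le2c(y,z)$ on $S$. Hence
\[
\Bigl|\int\chi\,d(R_{n+1}-R_n)\Bigr|\le2T_c(R_n,R_{n+1}),
\]
and $\int\chi\,dR_n$ converges by \eqref{eq:budget}. It follows that
\[
\int\arctan(\psi_1-\psi_2)\,\bigl(e^{-\psi_1/\eps}-e^{-\psi_2/\eps}\bigr)\,dQ=0.
\]
The integrand is negative wherever $\psi_1\ne\psi_2$, so the two limit points coincide. Thus $R_n$ converges. By Lemma~\ref{lem:checkpoints} and \eqref{eq:same-limit}, $P_t$ converges to the same limit.

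\medskip\noindent\textbf{Learnable targets.} If $\rho\equiv0$, then \eqref{eq:fixed} forces $\psi$ to be constant, so $Q$ is the only fixed point. Otherwise choose $y_0\in S$ such that $\rho(y_0,\cdot)$ is not identically zero. The function $\min\{1,\rho(y_0,\cdot)\}$ is continuous and nonconstant on $S$, and it satisfies \eqref{eq:fixed}. After normalization it gives a second fixed point.
\end{proof}

\section{Proofs of the two-sided estimate and its corollary in Section~\ref{sec:rates}}\label{app:law}

In this appendix $X$ is compact. We begin with three facts.

\medskip\noindent\textbf{Optimal potentials.} By \cite[Theorems 3.1 and 3.3, Lemma C.1]{BBKRZ}, for each $P$ there are $\phi,\psi\in C(X)$ with $\psi(y)=\min_x\{c(x,y)-\phi(x)\}$ and $J(P)\propto e^{-\psi/\eps}Q$. Moreover, $\phi(x)+\psi(y)=c(x,y)$ almost everywhere for an optimal plan $\pi$ from $P$ to $J(P)$. If $x$ attains the minimum defining $\psi(y)$, then
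\begin{equation}\label{eq:superdiff}
\psi(z)-\psi(y)\le c(x,z)-c(x,y)\qquad\text{for all }z\in X.
\end{equation}
In particular $\osc\psi\le\bar c$, and
\begin{equation}\label{eq:ratio}
M^{-1}Q\le J(P)\le MQ.
\end{equation}

\medskip\noindent\textbf{Dual form of the defect.} For $\chi\in C(X)$ define the continuous function
\[
\partial\chi(y)=\max_z\bigl\{\chi(z)-\chi(y)-c(y,z)\bigr\}\ge0.
\]
Kantorovich duality reads $T_c(R,Q)=\sup_\chi\{\int\chi\,d(R-Q)-\int\partial\chi\,dQ\}$. The supremum may be restricted to $c$-transforms, which have oscillation at most $\bar c$. Exchanging the two suprema in \eqref{eq:defect} and using the Gibbs variational principle, as in \cite{BG}, we get
\begin{equation}\label{eq:dual}
\Delta_Q(s)=\sup_{\chi\in C(X)}\Bigl\{s\log\E_Q\bigl[e^{(\chi-\E_Q\chi)/s}\bigr]-\E_Q[\partial\chi]\Bigr\}.
\end{equation}
Again the supremum may be restricted to $\osc\chi\le\bar c$.

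\medskip\noindent\textbf{Small tilts.} Let $\osc u\le\bar c$ and $s\ge\eps$. For $0\le\tau\le1$ the measure $Q_\tau\propto e^{\tau u/s}Q$ has a density between $1/M$ and $M$ with respect to $Q$. So $\Var_{Q_\tau}u$ is within a factor $M$ of $\Var_Qu$. The second derivative of $\tau\mapsto\log\E_Q[e^{\tau u/s}]$ is $s^{-2}\Var_{Q_\tau}u$, and the derivative of $H(Q_\tau)$ is $\tau s^{-2}\Var_{Q_\tau}u$. Integrating,
\begin{equation}\label{eq:tilt}
\frac{\Var_Qu}{2Ms}\le s\log\E_Q\bigl[e^{(u-\E_Qu)/s}\bigr]\le\frac{M\Var_Qu}{2s},\qquad sH(Q_1)\le\frac{M\Var_Qu}{2s}.
\end{equation}

The upper bound rests on the following lemma. The potential $\psi$ tilts $Q$ at scale $\eps$, but we test it against the defect at the larger scale $\lambda\eps$.

\begin{lemma}\label{lem:restricted}
Let $\psi\in C(X)$ with $\osc\psi\le\bar c$, and let $R\propto e^{-\psi/\eps}Q$. Put $g=\partial(\psi/A)$. For every $\lambda\ge1$,
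\[
\eps H(R)\le B\lambda\bigl(\E_R[g]+\Delta_Q(\lambda\eps)\bigr).
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:dual} and the first inequality of \eqref{eq:tilt} to $\psi/A$, with $s=\lambda\eps$. Since $Q\le MR$,
\[
\frac{\Var_Q\psi}{2MA^2\lambda\eps}\le\E_Q[g]+\Delta_Q(\lambda\eps)\le M\bigl(\E_R[g]+\Delta_Q(\lambda\eps)\bigr).
\]
The last inequality of \eqref{eq:tilt}, with $u=-\psi$ and $s=\eps$, gives $\eps H(R)\le M\Var_Q\psi/(2\eps)$. Combining the two bounds proves the lemma.
\end{proof}

The lower bound rests on the next lemma. It shows that a function with large variance and small $\E_Q[\partial\chi]$ is almost conserved by every descent path.

\begin{lemma}\label{lem:barrier}
Let $\chi\in C(X)$ with $\osc\chi\le\bar c$. Put $a=\Var_Q\chi/\eps$ and $\ell=\E_Q[\partial\chi]$, and assume $a>0$. There is a nonempty open set $\mathcal U\subset\cP(X)$ with the following property. For every descent path starting in $\mathcal U$ and every $t\in\N$ with $256A^2M^2(t+1)\ell\le a$,
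\[
F(P_t)\ge\max\Bigl\{\frac{F(P_0)}{16M},\ \frac{a}{2^{15}A^4M^3}\Bigr\}.
\]
\end{lemma}

\begin{proof}
We may assume $\E_Q\chi=0$, so that $|\chi|\le\eps\log M$. Let $\eta=1/(64A^2M)$ and define the open set
\[
\mathcal U=\bigl\{P:\ F(P)<2\eta^2a,\ \ \E_P\chi>\tfrac78\eta a\bigr\}.
\]
It contains the probability measure $P=(1+\eta\chi/\eps)Q$. Indeed $\E_P\chi=\eta a$, and $F(P)\le\eps H(P)\le\eps\,\E_Q[(\eta\chi/\eps)^2]=\eta^2a$.

Take a descent path with $P_0\in\mathcal U$, and let $R_n$ be given by Lemma~\ref{lem:checkpoints}. By definition, $\chi(z)\le\chi(y)+\partial\chi(y)+c(y,z)$. Integrating against an optimal coupling shows that, for all $\mu,\nu\in\cP(X)$ with $\nu\le MQ$,
\[
\E_\nu\chi\ge\E_\mu\chi-M\ell-T_c(\mu,\nu).
\]
By \eqref{eq:ratio} this applies to each of the $t+1$ steps $P_0\to R_0\to\dots\to R_t$. Using \eqref{eq:budget},
\begin{equation}\label{eq:conserved}
\E_{R_t}\chi\ge\E_{P_0}\chi-(t+1)M\ell-4A^2F(P_0)\ge\Bigl(\frac78-\frac14-\frac18\Bigr)\eta a=\frac{\eta a}2.
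\end{equation}

Write $R_t=fQ$. On $[0,M]$ we have $r\log r-r+1\ge(r-1)^2/(2M)$, so $\E_Q[(f-1)^2]\le2MH(R_t)$. The Cauchy--Schwarz inequality gives
\[
(\E_{R_t}\chi)^2\le\eps a\cdot2MH(R_t)\le2Ma\,F(P_t).
\]
With \eqref{eq:conserved} this yields $F(P_t)\ge\eta^2a/(8M)$. Both bounds follow, since $F(P_0)<2\eta^2a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\textbf{Upper bound.} Let $\psi$ be the optimal potential for $P$, and let $g=\partial(\psi/A)$. By \eqref{eq:superdiff} and \eqref{eq:triangle}, we have $g(y)\le c(x,y)$ for $\pi$-almost every $(x,y)$. Thus $\E_{J(P)}[g]\le I(P)$, and Lemma~\ref{lem:restricted} gives
\begin{equation}\label{eq:PL}
F(P)\le2B\lambda\,I(P)+B\lambda\,\Delta_Q(\lambda\eps)\qquad\text{for all }P\in\cP(X),\ \lambda\ge1.
\end{equation}
Lemma~\ref{lem:gronwall} now gives \eqref{eq:upper}.

\medskip\noindent\textbf{Lower bound.} Choose $\chi$ with $\osc\chi\le\bar c$ that achieves at least half of the supremum in \eqref{eq:dual} for $s=\lambda\eps$. With $a$ and $\ell$ as in Lemma~\ref{lem:barrier}, \eqref{eq:tilt} gives
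\[
\frac{Ma}{2\lambda}\ge\ell+\frac12\Delta_Q(\lambda\eps).
\]
Hence $a\ge\lambda\Delta_Q(\lambda\eps)/M>0$, and
\[
256A^2M^2(t+1)\ell\le128B(t+1)\,a/\lambda\le a.
\]
Lemma~\ref{lem:barrier} gives \eqref{eq:lower}, because $A^4M^4\le B^2$.

\medskip\noindent\textbf{Proof of \eqref{eq:law-intro}.} For the right inequality, use \eqref{eq:upper} with $\lambda=t/(2B\log(32M))$. This value satisfies $\lambda\ge t/C\ge1$ and $B\lambda\le t$.

For the left inequality take $\lambda=256Bt\le Ct$. If $\Delta_Q(\lambda\eps)>0$, a rich class contains a path starting in $\mathcal U$. By \eqref{eq:lower}, this path satisfies
\[
F(P_t)-\varrho F(P_0)\ge\tfrac12F(P_t)\ge\frac{t}{256B}\,\Delta_Q(\lambda\eps)\ge\frac tC\,\Delta_Q(C\eps t).
\]
If $\Delta_Q(\lambda\eps)=0$, it suffices to let $P_0$ tend to $Q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dictionary}]
By \eqref{eq:lower}, for $\lambda\ge128B$,
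\begin{equation}\label{eq:e-lower}
\lambda\Delta_Q(\lambda\eps)\le2^{15}B^2\,e\bigl(\lfloor\lambda/(128B)\rfloor-1\bigr).
\end{equation}

\noindent\textbf{Convergence.} If $S$ is $c$-connected, then $I$ vanishes only at $Q$ by Theorem~\ref{thm:limit}. By compactness, $I$ is bounded away from zero on $\{F\ge\delta\}$ for each $\delta>0$. Since $F\le\bar c$, \eqref{eq:energy} gives $e(t)\to0$. Next, $e(t)\to0$ implies $s\Delta_Q(s)\to0$ by \eqref{eq:e-lower}, and the converse follows from \eqref{eq:upper}.

Suppose that $S$ is not $c$-connected, and let $\psi$ be a nonconstant function on $S$ satisfying \eqref{eq:fixed}. Put $\chi(z)=\min_{y\in S}\{\psi(y)+c(y,z)\}$. Then $\chi$ is continuous and $\osc\chi\le\bar c$. On $S$ we have $\chi=\psi$ and $\partial\chi=0$. Lemma~\ref{lem:barrier} applies with $\ell=0$, so $F(P_t)$ stays bounded away from zero for every path starting in $\mathcal U$. As $F$ is continuous and $F(Q)=0$, no such path converges to $Q$.

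\medskip\noindent\textbf{Polynomial rates.} Note that $1+\gamma=\theta/(1-\theta)$. Optimizing over $H(R)$ in one direction and over $s$ in the other, we see that \eqref{eq:weakT} is equivalent to $\Delta_Q(s)=O(s^{-1-\gamma})$. By \eqref{eq:e-lower}, this bound follows from $e(t)=O(t^{-\gamma})$.

Conversely, suppose $\lambda\Delta_Q(\lambda\eps)\le C_1\lambda^{-\gamma}$ for $\lambda\ge1$. Let $C_2=\max\{2BC_1,\bar c\}$. For $P\ne Q$, take $\lambda=(C_2/F(P))^{1/\gamma}\ge1$ in \eqref{eq:PL}. The last term is then at most $F(P)/2$, so $I\ge\kappa F^{1+1/\gamma}$ for a constant $\kappa>0$. By \eqref{eq:energy}, a path needs time at most $1+\kappa^{-1}u^{-1/\gamma}$ to pass from $F\le2u$ to $F\le u$. Summing over $u=2^{-j}\bar c$ gives $e(t)=O(t^{-\gamma})$.

\medskip\noindent\textbf{Exponential rates.} If $\Delta_Q(\sigma)=0$, use \eqref{eq:upper} with $\lambda=\max\{1,\sigma/\eps\}$. Conversely, choose $t$ with $C_0e^{-\kappa t}<1/(16M)$, and let $\lambda=128B(t+1)$. If $\Delta_Q(\lambda\eps)$ were positive, a path in $\mathcal C$ starting in $\mathcal U$ would contradict \eqref{eq:lower}.
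\end{proof}

\section{Proofs of Theorems~\ref{thm:product}, \ref{thm:unbounded} and \ref{thm:particles}}\label{app:further}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Let $R=J(P)\propto e^{-\psi/\eps}Q$. Apply \eqref{eq:superdiff} with $z$ differing from $y$ only in the coordinate $i$. The right side becomes $c_i(x_i,z_i)-c_i(x_i,y_i)$. So $\psi$, as a function of this coordinate alone, has oscillation at most $\max c_i$. Let $g_i(y)$ be $\partial(\psi/A)$ computed in this coordinate with the cost $c_i$. Then $g_i(y)\le c_i(x_i,y_i)$ for $\pi$-almost every $(x,y)$.

By subadditivity of entropy for product measures \cite[Proposition 5.6]{Ledoux}, and by Lemma~\ref{lem:restricted} applied to the conditional laws of $R$,
\[
\eps H(R)\le\sum_i\E_R\Bigl[\eps\KL\bigl(R(\cdot\,|\,y_j,\,j\ne i)\,\|\,Q_i\bigr)\Bigr]\le B\lambda\Bigl(I(P)+\sum_i\Delta_{Q_i}(\lambda\eps)\Bigr).
\]
Product competitors in \eqref{eq:defect} show that $\sum_i\Delta_{Q_i}\le\Delta_Q$. Thus \eqref{eq:PL} holds, and Lemma~\ref{lem:gronwall} concludes the proof.
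\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
Here $\sqrt{T_c}$ satisfies the triangle inequality. For (1), write $I=I(P)$ and $H=H(J(P))$. The competitor $R=Q$ gives
\[
I+\eps H\le T_c(P,Q)\le\bigl(\sqrt I+\sqrt{\sigma H}\bigr)^2.
\]
Hence $H\le4\sigma I/(\eps-\sigma)^2$, and so $F(P)\le(\frac{\eps+\sigma}{\eps-\sigma})^2I$. Apply Lemma~\ref{lem:gronwall}.

For (2), $F(P_n)\to0$ implies $P_n\to Q$, by Pinsker's inequality and \eqref{eq:same-limit}. By \eqref{eq:energy} and \eqref{eq:speed} we have $T_c(P_n,P_{n+1})\le F(P_n)$. Lower semicontinuity of $T_c$ then gives
\[
\sqrt{T_c(P_0,Q)}\le\sum_{n\ge0}\sqrt{F(P_n)}\le\frac{\sqrt{C_0F(P_0)}}{1-e^{-\kappa/2}}\le\frac{\sqrt{C_0\eps H(P_0)}}{1-e^{-\kappa/2}}.
\]
This extends to every $P_0$ of finite entropy, by restricting $P_0$ to large balls and using lower semicontinuity again.
\end{proof}

For the particle algorithm we need the stability of the defect.

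\begin{lemma}\label{lem:stability}
Assume \textbf{A-c} and \textbf{A-X}. For $Q,Q'\in\cP(X)$ and $s\ge\eps$,
\[
\Delta_{Q'}(2A^2s)\le A^2\bigl(\Delta_Q(s)+2M\,T_c(Q',Q)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\pi$ be an optimal plan from $Q'$ to $Q$. Given $R'=fQ'$, put $H'=\KL(R'\|Q')$ and $d\tilde\pi(y',y)=f(y')\,d\pi(y',y)$. Let $R$ be the second marginal of $\tilde\pi$. Then $\KL(\tilde\pi\|\pi)=H'$. By data processing $H(R)\le H'$, so $T_c(R,Q)\le sH'+\Delta_Q(s)$.

The Donsker--Varadhan inequality and the bound $e^{c/s}\le1+Mc/s$ give
\[
T_c(R',R)\le\E_{\tilde\pi}[c]\le sH'+s\log\E_\pi[e^{c/s}]\le sH'+M\,T_c(Q',Q).
\]
Finally, $T_c(R',Q')\le A^2\bigl(T_c(R',R)+T_c(R,Q)+T_c(Q,Q')\bigr)$. Taking the supremum over $R'$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:particles}]
Let $F_N$, $I_N$ and $J_N$ denote $F$, $I$ and $J$ for the target $Q_N$. Here $A=2$.

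A vertex of the transportation polytope has at most $m+N-1$ nonzero entries, and each row contains at least one. So at most $N-1$ particles are sent to more than one atom. Let $x_i'$ be the updated positions. By convexity,
\[
c(x_i',y_j)\le(1-h)\,c(x_i,y_j)+h\,c(y_{j(i)},y_j).
\]
When $\pi_{ij}>0$, the last term vanishes unless particle $i$ is split. Using the same plan and the same intermediate measure after the update, we get
\[
F_N(\widehat P_{n+1})\le F_N(\widehat P_n)-h\,I_N(\widehat P_n)+h\bar c\,N/m.
\]
Insert \eqref{eq:PL} for the target $Q_N$, with $8\lambda$ in place of $\lambda$, and iterate:
\[
F_N(\widehat P_n)\le\bar c\,e^{-nh/(16B\lambda)}+8B\lambda\,\Delta_{Q_N}(8\lambda\eps)+16B\lambda\,\bar c\,N/m.
\]
By Lemma~\ref{lem:stability}, $\Delta_{Q_N}(8\lambda\eps)\le4\Delta_Q(\lambda\eps)+4M\,W_2^2(Q_N,Q)$. This proves \eqref{eq:particle-bound}.

For \eqref{eq:particle-W2} take $\lambda=\max\{1,\sigma/\eps\}$, so that $\Delta_Q(\lambda\eps)=0$. For every $P$, the definition of the defect gives
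\[
T_c(P,Q_N)\le2I_N(P)+2T_c(J_N(P),Q_N)\le16\lambda F_N(P)+2\Delta_{Q_N}(8\lambda\eps).
\]
Apply this to $\widehat P_n$, and use the two previous bounds and the triangle inequality.
\end{proof}

\section{Examples: sharp rates for singular targets}\label{app:examples}

The lower bounds in both examples come from one observation. Let $\frac12<\theta<1$. Suppose that for each $b\in(0,1]$ there is a measure $R_b$ with
\begin{equation}\label{eq:test}
H(R_b)\le b^2,\qquad T_c(R_b,Q)\ge\kappa\,b^{2\theta},
\end{equation}
where $\kappa>0$. For large $s$, the choice $b^{2-2\theta}=\kappa/(2s)$ gives $s\Delta_Q(s)\ge\kappa's^{-\gamma}$, with $\gamma=(2\theta-1)/(1-\theta)$. By \eqref{eq:lower}, $e(t)\ge\kappa''t^{-\gamma}$ for large $t$.

\medskip\noindent\textbf{H\"older generators.} Let $Q=G_\#\mu$, where $|G(u)-G(v)|\le L|u-v|^\alpha$ and $W_2^2(\cdot,\mu)\le2\KL(\cdot\|\mu)$. The last inequality holds for the standard Gaussian \cite{Tal}. It also holds for the uniform measure on $[0,1]$, which is a $1$-Lipschitz image of the Gaussian. If $R=fQ$, then $\nu=(f\circ G)\mu$ satisfies $G_\#\nu=R$ and $\KL(\nu\|\mu)=H(R)$. By Jensen's inequality,
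\[
W_2^2(R,Q)\le L^2\,W_2^{2\alpha}(\nu,\mu)\le L^2\,(2H(R))^\alpha.
\]
The upper bounds in Example~\ref{ex:holder} now follow from Corollary~\ref{cor:dictionary}.

For each $\alpha\in(0,1)$ there are $d$, $L$ and $G:[0,1]\to\R^d$ with
\[
L^{-1}|u-v|^\alpha\le|G(u)-G(v)|\le L|u-v|^\alpha;
\]
see \cite{Assouad}. The image of $G$ is a snowflake arc, and its natural measure is $Q=G_\#\mu$ with $\mu$ uniform. Let $\nu_b$ have density $1+b(2u-1)$, and put $R_b=G_\#\nu_b$. Then $H(R_b)\le b^2/3$. A coupling of $R_b$ and $Q$ lifts to a coupling of $\nu_b$ and $\mu$, whose means differ by $b/6$. For $\alpha>\frac12$, Jensen's inequality gives $W_2^2(R_b,Q)\ge L^{-2}(b/6)^{2\alpha}$. This is \eqref{eq:test} with $\theta=\alpha$.

For $\alpha\le\frac12$ we have $c(G(u),G(v))\ge|u-v|/(2L^2)$. The same bound then holds for $\rho$, so the support is not $c$-connected.

\medskip\noindent\textbf{A zero of the density.} Let $\beta=1/(k+1)<\frac12$. The target of Example~\ref{ex:zero} is $G_\#\mu$, where $\mu$ is uniform on $[-1,1]$ and $G(u)=\sgn(u)|u|^\beta$. Lift $R$ to $\nu$ as above, and let $b=\sqrt{2H(R)}$. By Pinsker's inequality, the distribution functions of $\nu$ and $\mu$ differ by at most $b/2$. So their monotone coupling satisfies $|u-v|\le b$.

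If $|u|\le2b$, then $|G(u)-G(v)|\le2b^\beta$. If $|u|>2b$, then $|G(u)-G(v)|\le\beta b(|u|/2)^{\beta-1}$. Integrating the squares and using $2\beta-2<-1$, we get $W_2^2(R,Q)\le C_k\,b^{1+2\beta}$. This is \eqref{eq:weakT} with $\theta=\frac12+\beta$, for which $\gamma=4/(k-1)$.

For the lower bound take $R_b=(1+b\sgn)Q$, so that $H(R_b)\le b^2$. Any coupling moves a mass of at least $b/2$ of $Q$ from the negative half-line to the positive one. Since $Q([-(b/2)^\beta,0])=b/4$, a mass of at least $b/4$ travels a distance of at least $(b/2)^\beta$. This is \eqref{eq:test} with the same $\theta$.

\medskip\noindent\textbf{Two points.} Let $X=\{0,1\}$ with $c(0,1)=\bar c$, and let $Q(\{0\})=q=1/(1+M)$. By Theorem~\ref{thm:limit}, the uniform measure $P$ is a fixed point, and
\[
F(P)=\eps H(P)\ge\tfrac\eps2\log(M/4).
\]
Here $T_c(R,Q)=\bar c\,|R(\{0\})-q|$. For $u=\bar c/s\le1$, the Gibbs variational principle gives
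\[
\Delta_Q(s)=s\max_\pm\bigl\{\log(1-q+qe^{\pm u})\mp qu\bigr\}\le squ^2.
\]
Thus $\lambda\Delta_Q(\lambda\eps)\le\eps(\log M)^2/(1+M)$ for large $\lambda$. Letting $t\to\infty$ in \eqref{eq:upper} along the constant path $P$ proves the claim of Remark~\ref{rem:constants}.

\end{document}
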